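# The Memory Cost of Recycling in Conjugate Gradients for Consecutive Systems with Power-Law Spectra

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $T$ consecutive linear systems with one symmetric positive definite matrix $A$ of order $N$, available only through matrix-vector products. How many products are needed if at most $S$ bits may be carried from one system to the next? We answer this up to constant factors when the eigenvalues of $A$, or of $A^{-1}$, are comparable to $(j/N)^\alpha$ with $0<\alpha\le2$. We assume exact arithmetic, a public random string and a tolerance $\varepsilon\le10^{-3}$. The optimal cost per system is of order $\log(1/\varepsilon)(N/r)^{\alpha/2}$, where $r$ is an explicit function of $S,T,\varepsilon,N$, assumed to be at most a small multiple of $N$. In a long sequence, $S$ bits are worth $\sqrt S$ deflated eigenvalues. The upper bounds use conjugate gradients with preconditioners that store no vector of length $N$, and they include the setup cost. The lower bounds hold for all randomized algorithms, in the worst case over the class.

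**Key words.** conjugate gradient, recycling, deflation, memory, lower bound

**AMS subject classifications.** 65F10, 65F08, 68Q17

## 1. Introduction

We study the systems
$$Ax_t=b_t,\qquad t=1,\dots,T,$$
where $A$ is symmetric positive definite and $b_{t+1}$ is revealed only after system $t$ has been solved. The augmented conjugate gradient method (AugCG) of Erhel and Guyomarc'h [8] keeps $m$ vectors from the first solve and uses them to accelerate the conjugate gradient method (CG) afterwards. Its authors identify memory as the main obstacle and leave the best choice of $m$ open.

Behind that choice lies a question that does not depend on the method: what is the largest acceleration that a given amount of memory can buy? We answer it for two families of spectra, measuring cost by the number of products with $A$.

### 1.1. Some examples

Let $\lambda_1\le\dots\le\lambda_N$ denote eigenvalues. Fix $0<\alpha\le2$ and $\Lambda>1$, and define two classes of symmetric matrices:
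$$\mathcal E=\{A:\ \Lambda^{-1}(j/N)^\alpha\le\lambda_j(A)\le\Lambda(j/N)^\alpha\text{ for all }j\},\qquad \mathcal K=\{A:\ A^{-1}\in\mathcal E\}.$$
In both classes the condition number $\kappa$ is of order $N^\alpha$.

- In $\mathcal E$, the small eigenvalues slow CG down. After scaling, and for suitable $\Lambda$, this class contains the finite difference Dirichlet Laplacian on a $d$-dimensional cube, with $\alpha=2/d$. Fourth-order operators in the plane correspond to $\alpha=2$.
- In $\mathcal K$, the large eigenvalues are responsible. This class models kernel and covariance matrices whose $j$th largest eigenvalue decays like $j^{-\alpha}$.

### 1.2. Previous work

The error bound for AugCG and deflated CG [8, 17] involves the effective condition number of $H^*AH$, where $H$ is the $A$-orthogonal projection that removes the $m$ stored vectors. By interlacing, this number is at least $\lambda_{N-m}/\lambda_{m+1}$. In our classes, with $m\le N/2$, that bound can therefore give no better than order $\log(1/\varepsilon)(N/m)^{\alpha/2}$ iterations.

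Several authors represent subspaces implicitly. Neuenhofen [16] recovers an $n$-dimensional Krylov subspace from $O(m)$ vectors and $O(n/m)$ products. Polynomial filters generate coarse or deflation spaces in [10, 19]. For large eigenvalues, randomized Nyström preconditioning [9] and its implicit variants [3, 7] work with a random sketch and a small core matrix. Section 4 is a variant of these last methods, and its new feature is the bit count.

For one system in sufficiently large dimension, randomized algorithms need $\Omega(\sqrt\kappa\log(1/\varepsilon))$ products [6]; see also [18]. The use of a Wishart matrix that stays Wishart after adaptive products is due to Braverman, Hazan, Simchowitz and Woodworth [4]. Deriving a time-space trade-off from an exponentially small success probability is a standard device [13]. We know of no published matching bounds in terms of the memory carried between systems.

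### 1.3. Contribution

A *scheme with memory $S$* starts with a blank string of $S$ bits. While solving system $t$, it sees $t$, $b_t$, this string, and a public random string independent of $A$. It may make adaptive products with $A$, use private randomness, and perform any measurable computation on real numbers. It then outputs $\hat x_t$ and rewrites the $S$ bits. Nothing else is retained.

The scheme is *admissible* for a class $\mathcal C$ if, for every $A\in\mathcal C$, every fixed sequence $(b_t)$ and every $t$,
$$\|\hat x_t-x_t\|_A\le\varepsilon\|x_t\|_A \tag{1.1}$$
holds with probability at least $2/3$. Let $\mathrm{Cost}(\mathcal C)$ be the infimum, over admissible schemes, of the worst-case expected total number of products. Put $L=\ln(1/\varepsilon)$ and
$$\rho(y)=y\quad\text{for }\mathcal E,\qquad \rho(y)=(y^2N^\alpha)^{1/(2+\alpha)}\quad\text{for }\mathcal K.$$

**Theorem 1.1.** *Let $\mathcal C$ be $\mathcal E$ or $\mathcal K$, and let $T\ge1$, $S\ge0$, $0<\varepsilon\le10^{-3}$. Set*
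$$r=\min\{\rho(TL),\ \rho(L)+\sqrt S\}.$$
*There are $c,C>0$, depending only on $\alpha$ and $\Lambda$, such that if $r\le cN$, then*
$$c\,TL\,(N/r)^{\alpha/2}\le \mathrm{Cost}(\mathcal C)\le C\,TL\,(N/r)^{\alpha/2}.$$
*With probability at least $0.9$, the scheme attaining the upper bound satisfies (1.1) for all $t$, even when the $b_t$ are chosen adaptively.*

There are three regimes. For $S\le\rho(L)^2$, plain CG is optimal up to a constant. For $\rho(L)^2\le S\le\rho(TL)^2$, the cost is that given by the usual bound after exact deflation of $\sqrt S$ eigenvectors. Beyond $\rho(TL)^2$, more memory does not change the order of the cost.

In the middle regime, $mN$ bits thus give the effect of $\sqrt{mN}$ eigenvectors, whereas the bound of [8] gives at most the effect of $m$. The case $m=1$ is already significant.

**Corollary 1.2.** *Fix $\varepsilon\le10^{-3}$. For the class $\mathcal E$, with $N$ large and $T\ge\sqrt N$, the optimal average cost per system is of order $\kappa^{1/2}$ without memory and of order $\kappa^{1/4}$ with $N$ bits.*

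The constant $\Lambda$ may be arbitrarily close to 1, so knowing every eigenvalue to within one percent does not help. The lower bound is a worst case over eigenvectors. It does not restrict methods, such as multigrid, that use sparsity or geometry.

Section 2 collects tools. Sections 3 and 4 construct the preconditioners and prove the upper bound. Section 5 proves the lower bound. Section 6 discusses implementation and replaces the public string by $O(\log^4N)$ additional bits.

### 1.4. Notation

The transpose of $B$ is $B^*$. The spectral and Frobenius norms are $\|B\|$ and $\|B\|_F$, and $\preceq$ is the semidefinite order. Unnamed constants may change from line to line. They depend only on $\alpha$, $\Lambda$ and the integer $\beta$ introduced next.

## 2. Background

Let $r,\beta\ge1$ be integers and $0<\tau\le1$. We say that a positive definite matrix $B$ has *type $(r,\tau)$* if $\|B\|\le1$ and
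$$\#\{j:\lambda_j(B)\le\tau t\}\le r\max\{t^{1/2},t^\beta\}\quad\text{for all }t>0. \tag{2.1}$$
If $B\in\mathcal E$ and $r\le N$, then $B/\Lambda$ has type $(r,\tau)$ with
$$\tau=\Lambda^{-2}(r/N)^\alpha,\qquad\beta=\lceil1/\alpha\rceil.$$
Condition (2.1) implies $\lambda_1\ge\tau/r^2$. For $t\ge\tau$, it also gives
$$\sum_j\min\{1,t/\lambda_j\}^{2\beta}=\int_1^\infty\#\{j:\lambda_j\le ty\}\,2\beta y^{-2\beta-1}dy\le2r(t/\tau)^\beta. \tag{2.2}$$

A *sketch* with $s$ columns is an $N\times s$ matrix $\Omega$ with independent uniform entries $\pm s^{-1/2}$. We use the following subgaussian covariance estimate [14], [20, §9.2].

**Lemma 2.1.** *Let $F$ have $N$ rows, with $\|F\|\le1$ and $\|F\|_F^2\le D$. For $y\ge1$, with probability at least $1-e^{-y}$,*
$$\|F^*(\Omega\Omega^*-I)F\|\le C\Big(\sqrt{(D+y)/s}+(D+y)/s\Big).$$
*In particular, if $D\ge1$, $\delta\le1$ and $s\ge C'D/\delta^2$, this norm is at most $\delta$ with probability at least $1-e^{-D}$.*

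**Lemma 2.2.** *Let $Z$ be $s\times m$, with $m\le s$ and $\|Z\|\le1$, and let $0<\eta\le1/2$. Round the entries, independently and without bias, to adjacent multiples of $\eta/(C\sqrt s)$. With probability at least $1-e^{-s}$, the error has norm at most $\eta$ and the result fits in $O(ms\log(1/\eta))$ bits.*

*Proof.* An $s\times m$ matrix with independent centered entries bounded by 1 has norm $O(\sqrt s)$ with probability at least $1-e^{-s}$ [20, Theorem 4.4.5]. This bounds the error. The resulting integer matrix has Frobenius norm $O(\sqrt{ms}/\eta)$, so its entries have mean modulus $O(1/\eta)$. Encode each integer $z$ by a prefix code of length $O(\log(2+|z|))$, and use concavity. ∎

We also need polynomial filters. For $t>0$, let $n=\lceil t^{-1/2}\rceil$ and define
$$\varphi_t(\sin^2\theta)=\frac{\sin^2n\theta}{n^2\sin^2\theta}.$$
This is a polynomial of degree $n-1\le t^{-1/2}$ with $\varphi_t(0)=1$. On $[0,1]$ we have $0\le\varphi_t(x)\le\min\{1,t/x\}$. Markov's inequality for the derivative gives $1-\varphi_t(x)\le x/t$.

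Put $q=9\beta+2$ and $\psi_t=1-(1-\varphi_t^q)^q$. Then $\deg\psi_t\le q^2t^{-1/2}$ and, on $[0,1]$,
$$0\le\psi_t(x)\le\min\{1,q(t/x)^q\},\qquad1-\psi_t(x)\le(qx/t)^q. \tag{2.3}$$

Recall that CG with preconditioner $P$ reaches (1.1) in $O(L\sqrt{\kappa(PA)})$ iterations. The following bounds for plain CG are of the kind given in [2].

**Lemma 2.3.** *CG reaches (1.1) in $O((r+L)\tau^{-1/2})$ iterations if $A$ has type $(r,\tau)$. It does so in $O(r+L\tau^{-1/2})$ iterations if $A^{-1}$ has type $(r,\tau)$.*

*Proof.* In the first case, take the residual polynomial
$$\prod_{\lambda_j<\tau}\big[(1-x/\lambda_j)\varphi_\tau(x)\big].$$
It has degree $O(r\tau^{-1/2})$ and vanishes at the eigenvalues below $\tau$. On $[\tau,1]$ its modulus is at most $\prod(\tau/\lambda_j)$. By (2.1), this product is at most $\exp\int_0^1rt^{-1/2}dt=e^{2r}$. Multiply by a Chebyshev residual polynomial for $[\tau,1]$ of degree $O((r+L)\tau^{-1/2})$.

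In the second case, use the factors $1-x/\lambda_j$ for the at most $r$ eigenvalues above $1/\tau$. They have modulus at most 1 on $[1,1/\tau]$. Multiply by a Chebyshev residual polynomial for that interval. ∎

## 3. Recycling for small eigenvalues

In this section $A$ has type $(r,\tau)$.

### 3.1. Compression of filtered vectors

A vector concentrated on the low part of the spectrum can be described by about $r$ coefficients, provided that the decoder may multiply by $A$. Higher accuracy is obtained by encoding the error repeatedly, on wider and wider spectral bands. The filter degrees then decrease geometrically, so the number of products does not depend on the accuracy.

Put
$$u=8\beta+2,\qquad\gamma=2q^q,\qquad\delta=\gamma^{1-u}/(6q),\qquad t_l=\tau\gamma^l.$$

**Algorithm 1. Compress$(X,\xi,\theta)$.**

> \* $X$ is $N\times m$, $\|X\|\le\xi$, and $0<\theta\le1$;
> $J=$ least integer with $\sqrt2\,q\gamma^{(3/2-u)J}\le\theta$;
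> $\xi_l=q\xi\gamma^{(1-u)l}$ for $l\ge0$;
> $Y_0=\psi_\tau(A)X$;
> **for** $l=1,\dots,J$ **do**
>  read a new public sketch $\Omega_l$ with $s_l=\lceil C(m+r)\gamma^{\beta l}\rceil$ columns;
>  $K_l=\Omega_l^*Y_{l-1}$, rounded by Lemma 2.2 to accuracy $\delta\xi_{l-1}$;
>  $Y_l=Y_{l-1}-\psi_{t_l}(A)\Omega_lK_l$;
> **end do**
> store $K_1,\dots,K_J$, which represent $Z=\sum_l\psi_{t_l}(A)\Omega_lK_l$.

**Lemma 3.1.** *Algorithm 1 makes $O(m\tau^{-1/2})$ products. With probability at least $1-1/(100r)$, it stores $O(m(m+r)\theta^{-1/8})$ bits and*
$$\|(A+\tau I)^{1/2}(Z-\psi_\tau(A)X)\|\le\theta\sqrt\tau\,\xi.$$

*Proof.* Let $w_l(x)=\max\{1,x/t_l\}^u$ and $F_l=w_l(A)\psi_{t_l}(A)/q$. Since $q-u=\beta$, (2.2) and (2.3) give
$$\|F_l\|\le1,\qquad\|F_l\|_F^2\le2r\gamma^{\beta l}.$$
Considering separately $x\le t_{l-1}$, $t_{l-1}\le x\le t_l$ and $x\ge t_l$, we also obtain from (2.3)
$$w_l(x)(1-\psi_{t_l}(x))\le q^q\gamma^{-u}w_{l-1}(x). \tag{3.1}$$

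We prove by induction that $\|w_l(A)Y_l\|\le\xi_l$. This holds for $l=0$, because $w_0(A)Y_0=qF_0X$. Assume it for $l-1$, so that in particular $\|Y_{l-1}\|\le\xi_{l-1}$. Apply Lemma 2.1, with accuracy $\delta/2$, to the matrix $[F_l,\ Y_{l-1}/\xi_{l-1}]/\sqrt2$, which is independent of $\Omega_l$. It gives
$$\|F_l(\Omega_l\Omega_l^*-I)Y_{l-1}\|\le\delta\xi_{l-1},\qquad\|F_l\Omega_l\|\le2,\qquad\|\Omega_l^*Y_{l-1}\|\le2\xi_{l-1}.$$
Lemma 2.2 therefore stores $K_l$ in $O(ms_l)$ bits, with an error $\Delta_l$ of norm at most $\delta\xi_{l-1}$. Now
$$Y_l=(I-\psi_{t_l}(A))Y_{l-1}-\psi_{t_l}(A)(\Omega_l\Omega_l^*-I)Y_{l-1}-\psi_{t_l}(A)\Omega_l\Delta_l.$$
By (3.1),
$$\|w_l(A)Y_l\|\le(q^q\gamma^{-u}+3q\delta)\xi_{l-1}=\xi_l.$$

Since $Y_J=\psi_\tau(A)X-Z$ and $x+\tau\le2t_Jw_J(x)^2$, the error is at most $\sqrt{2t_J}\,\xi_J\le\theta\sqrt\tau\,\xi$.

As $u-3/2\ge8\beta$, we have $\gamma^{\beta J}=O(\theta^{-1/8})$, which gives the bit count. The filter degrees sum to $O(\tau^{-1/2})$. Finally, stage $l$ fails with probability at most $2e^{-cs_l}$. These probabilities sum to less than $1/(100r)$ when the constant in $s_l$ is large. ∎

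### 3.2. Construction of the preconditioner

We approach $A$ through decreasing shifts, a device also used for spectral sparsification [12]. Put
$$\tau_i=4^{-i}\tau,\qquad A_i=A+\tau_iI,\qquad p=\psi_\tau,\qquad i_0=\lceil\log_2r\rceil.$$
The Chebyshev residual polynomial for $[\tau,1+\tau]$ provides a polynomial $g$ of degree $O(\tau^{-1/2})$ with
$$1/2\le(x+\tau)g(x)\le3/2\quad\text{on }[0,1].$$
Let $c_0=1/(48q)$. Let $\delta_i=\delta_02^{-i/8}$, where $\delta_0$ is chosen so that $20\sum_{i\ge0}\delta_i\le c_0/2$.

**Algorithm 2. Setup for small eigenvalues.**

> $P_0=g(A)$;
> **for** $i=0,\dots,i_0-1$ **do**
>  draw a private sketch $G_i$ with $m_i=\lceil Cr2^{-3i/4}\rceil$ columns;
>  $X_i=0$;
>  repeat $\lceil C(i+1)\rceil$ times: $X_i\leftarrow X_i+\frac12P_i(\sqrt{\tau_i}\,p(A)G_i-A_iX_i)$;
>  $Z_i=\mathrm{Compress}(X_i,\ 3\tau_i^{-1/2},\ \delta_i2^{-i}/3)$;
>  $P_{i+1}=P_i+Z_iZ_i^*$, kept in implicit form;
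> **end do**
> $P=P_{i_0}$.

**Theorem 3.2.** *Let $A$ have type $(r,\tau)$. Algorithm 2 makes $O(r\tau^{-1/2})$ products. With probability at least $0.9$, it stores $O(r^2)$ bits, $P$ is positive definite, and $\kappa(PA)=O(1)$. Applying $P$ to a vector takes $O(\tau^{-1/2})$ products.*

*Proof.* We first analyze the preconditioner without sampling or compression. Let
$$h_i(x)=g(x)+p(x)^4\sum_{j<i}\frac{\tau_j}{(x+\tau_j)^2}.$$
The $j$th summand lies between $1/3$ and $4/3$ times $(x+\tau_{j+1})^{-1}-(x+\tau_j)^{-1}$. These differences telescope. For $x\le\tau/(2q)$ we have $p(x)\ge1/2$. For larger $x$ we have $xg(x)\ge1/(6q)$. Hence
$$c_0\le(x+\tau_i)h_i(x)\le3/2\quad\text{on }[0,1]. \tag{3.2}$$

We next prove by induction that
$$\|A_i^{1/2}\big(Z_iZ_i^*-\tau_ip(A)^4A_i^{-2}\big)A_i^{1/2}\|\le20\delta_i. \tag{3.3}$$
Suppose (3.3) holds for all $j<i$. Since $A_j^{-1}\preceq A_i^{-1}$, (3.2) gives
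$$\tfrac12c_0A_i^{-1}\preceq P_i\preceq2A_i^{-1}. \tag{3.4}$$

Let $F=\sqrt{\tau_i}A_i^{-1/2}p(A)$, so that $\|F\|\le1$. We bound $\|F\|_F^2$ by splitting the spectrum.

- The eigenvalues at most $\tau_i$ contribute at most $r2^{-i}$.
- For $j<i$, those in $(\tau_{j+1},\tau_j]$ contribute at most $r2^{-j}4^{j+1-i}$.
- Those above $\tau$ contribute at most $2q^2r4^{-i}$, by (2.2) and (2.3).

Thus $\|F\|_F^2=O(r2^{-i})$. By Lemma 2.1, except with probability $\exp(-C'r2^{-i})$,
$$\|F(G_iG_i^*-I)F\|\le\delta_i,\qquad\|FG_i\|\le\sqrt2.$$
Here $C'$ can be made as large as we wish by increasing the constant in $m_i$.

By (3.4), the inner iteration contracts by the factor $1-c_0/4$ in the $A_i$-norm. Therefore
$$A_i^{1/2}X_i=(I-R)FG_i,\qquad\|R\|\le\delta_i.$$
In particular $\|X_i\|\le3\tau_i^{-1/2}$, so Lemma 3.1 applies. Since $A_i\preceq A+\tau I$, it gives
$$A_i^{1/2}Z_i=p(A)FG_i+E,\qquad\|E\|\le3\delta_i.$$
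Multiplying by the transpose,
$$\|A_i^{1/2}Z_iZ_i^*A_i^{1/2}-p(A)^2F^2\|\le\delta_i+6\sqrt2\,\delta_i+9\delta_i^2\le20\delta_i.$$
This is (3.3).

Because $r2^{-i}\ge1$ for $i<i_0$, and $i_0\le r$, the total failure probability is below $0.1$. Finally $\tau_{i_0}\le\tau/r^2\le\lambda_1$, so $A\preceq A_{i_0}\preceq2A$. Then (3.4) gives $\kappa(PA)\le8/c_0$.

It remains to count. By Lemma 3.1, level $i$ stores $O(r^22^{-3i/4}2^{9i/64})$ bits, and these sum to $O(r^2)$. All levels use the same filters $\psi_{t_l}$. To apply $P_i$, we use each filter once to evaluate all the $Z_j^*v$, and once more to assemble $\sum_jZ_j(Z_j^*v)$. This costs $O(\tau^{-1/2})$ products. The setup therefore costs
$$O\Big(\sum_im_i(i+1)\tau^{-1/2}\Big)=O(r\tau^{-1/2}).\qquad∎$$

## 4. Recycling for large eigenvalues

### 4.1. Construction of the preconditioner

Now let $A^{-1}$ have type $(r,\tau)$, and put $B=\tau A$. We use a regularized form of the preconditioner $HH^*$ of [8], with a coarse correction as in balancing methods [15]. The basis is never stored.

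**Algorithm 3. Setup for large eigenvalues.**

> read a public sketch $\Omega$ with $s=\lceil Cr\rceil$ columns;
> \* $U=B^\beta\Omega$ is kept in implicit form;
> compute $G=I+U^*BU$;
> store a symmetric $\tilde G$ with $\|\tilde G-G\|\le1/2$, as described in the proof below;
> \* with $E=U\tilde G^{-1}U^*$, the preconditioner is $P=(I-EB)(I-BE)+\tau E$.

**Theorem 4.1.** *Let $A^{-1}$ have type $(r,\tau)$. Algorithm 3 makes $O(r)$ products. With probability at least $0.9$, it stores $O(r^2)$ bits, $P$ is positive definite, and $\kappa(PA)\le14/\tau$. Applying $P$ takes $O(1)$ products.*

*Proof.* The product counts are immediate. Let $V=B^{1/2}U$ and $\Phi=I+B^{2\beta+1}$, so that $G=I+V^*V$. By (2.2), the matrix $F=(I-\Phi^{-1})^{1/2}$ satisfies $\|F\|\le1$ and $\|F\|_F^2\le2r$. Lemma 2.1 gives
$$\tfrac12\Phi\preceq I+VV^*\preceq\tfrac32\Phi. \tag{4.1}$$

We first encode $G$. Split its spectral decomposition as $G=\sum_{i\ge0}Z_iZ_i^*$. Here $Z_0$ carries the eigenvalues at most 3, and $Z_i$, for $i\ge1$, carries those in $(3\cdot2^{i-1},3\cdot2^i]$. The eigenvalues of $G$ above 1 are those of $I+VV^*$. By (4.1) and (2.1), $Z_i$ has at most $r2^{-(i-1)/(4\beta+2)}$ columns for $i\ge1$.

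Round $Z_i/\sqrt{3\cdot2^i}$ by Lemma 2.2 with $\eta=4^{-i}/40$. The total error in $G$ is at most $\sum_i9\cdot2^{-i}/40<1/2$. The number of bits is
$$O\Big(s^2+\sum_{i\ge1}sr\,i\,2^{-i/(4\beta+2)}\Big)=O(r^2).$$
There are $O(\log2r)$ roundings, so the total failure probability is below $0.1$ for large $C$.

We now bound the condition number. Put $\Pi=VG^{-1}V^*$ and $\tilde\Pi=V\tilde G^{-1}V^*$. Then
$$A^{1/2}PA^{1/2}=(I-\tilde\Pi)A(I-\tilde\Pi)+\tilde\Pi. \tag{4.2}$$
Since $A\succeq I$, this matrix is at least $(I-\tilde\Pi)^2+\tilde\Pi\succeq\frac34I$.

For the upper bound, (4.1) gives $B\preceq\Phi\preceq2(I+VV^*)$. As $I-\Pi=(I+VV^*)^{-1}$, we obtain
$$\|B^{1/2}(I-\Pi)\|\le\sqrt2,\qquad V^*BV\preceq2G^2.$$
Also $\tilde G\succeq G/2\succeq I/2$, so $\|G\tilde G^{-1}\|\le2$ and $\|\tilde\Pi\|\le2$. Using $V^*V\preceq G$,
$$\|B^{1/2}(\tilde\Pi-\Pi)\|\le\sqrt2\,\|G(\tilde G^{-1}-G^{-1})G^{1/2}\|=\sqrt2\,\|G\tilde G^{-1}(G-\tilde G)G^{-1/2}\|\le\sqrt2.$$
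Hence the norm of (4.2) is at most $8/\tau+2\le10/\tau$. ∎

### 4.2. Proof of the upper bound in Theorem 1.1

Let $r$ now be the quantity in Theorem 1.1, and let $C_1\ge2$ be a large constant. Scale $A$ as in section 2. For the class $\mathcal K$, note that
$$r\le\rho(y)\iff r\le y(N/r)^{\alpha/2}.$$

If $r\le C_1\rho(L)$, use plain CG. Lemma 2.3, with index $\lceil r\rceil$, gives $O(L(N/r)^{\alpha/2})$ products per system in both classes.

Otherwise $\sqrt S\ge r/2$. During the first solve, run Algorithm 2 or 3 with index $\lfloor r/C_1\rfloor$. For large $C_1$, the output fits in $S$ bits. Since $r\le\rho(TL)$, the setup costs $O(TL(N/r)^{\alpha/2})$ products in either class. Each system is then solved by preconditioned CG with $O(L(N/r)^{\alpha/2})$ products. The event that the setup succeeds does not involve the right-hand sides. ∎

## 5. Lower bounds

The idea is to guess the contents of the memory. This costs a factor $2^S$ in probability. We must therefore show that solving several systems too quickly has probability $e^{-cr^2}$.

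Throughout this section $W=XX^*$, where $X$ is an $n\times(n+a)$ standard Gaussian matrix, with $a\ge7$ and $n\ge480a$. We call a *standard Wishart matrix with $\nu$ degrees of freedom* on a subspace the sum of $\nu$ outer products of independent standard Gaussian vectors in that subspace.

### 5.1. What adaptive products reveal

Consider a deterministic algorithm that multiplies by $W$ (the *direct case*) or by $W^{-1}$ (the *inverse case*). We may assume that its queries are linearly independent. Let $Y_j$ have as columns the first $j$ queries in the direct case, and the first $j$ answers in the inverse case. In both cases $WY_j$ is known. Put
$$\Sigma_j=W-WY_j(Y_j^*WY_j)^{-1}Y_j^*W.$$
In the direct case this is the operator $H^*WH$ of AugCG. It vanishes on the range of $Y_j$, and we regard it as an operator on the orthogonal complement $Y_j^\perp$.

**Lemma 5.1.** *Given the first $j$ answers, $\Sigma_j$ is standard Wishart on $Y_j^\perp$. It has $n+a-j$ degrees of freedom in the direct case and $n+a+j$ in the inverse case. The next query may be taken to be a unit vector $v\in Y_j^\perp$. Moreover, with $g$ standard Gaussian in $Y_j^\perp\cap v^\perp$ and an independent chi variable $\chi$, the following hold.*

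1. *In the direct case, $\Sigma_jv/(v^*\Sigma_jv)=v+g/\chi$, where $\chi^2$ has $n+a-j$ degrees of freedom.*
2. *In the inverse case, the component of the answer in $Y_j^\perp$ is distributed, up to a scalar factor, as $\chi v+g$, where $\chi^2$ has $a+2j+2$ degrees of freedom.*

*Proof.* Subtracting a combination of earlier queries makes $v\perp Y_j$, because $Y_j^*Y_j$ and $Y_j^*WY_j$ are invertible. We argue by induction. Let $d=n-j$, let $\nu$ be the current number of degrees of freedom, and partition $\Sigma=\Sigma_j$ with $v$ as first coordinate.

In the direct case, the answer is equivalent to $\Sigma v$. By the Wishart partition theorem [5, Theorem 3.2.10], the quantities $\Sigma_{11}$, $\Sigma_{21}/\sqrt{\Sigma_{11}}$ and the Schur complement $\Sigma_{j+1}$ are independent. They are respectively $\chi^2_\nu$, standard Gaussian, and standard Wishart with $\nu-1$ degrees of freedom. This is the argument of [4].

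In the inverse case, $\Sigma_jW^{-1}v=v$. So the component of the answer in $Y_j^\perp$ is $y=\Sigma^{-1}v$. The other component is determined by $(WY_j)^*W^{-1}v=0$. Write
$$y=\sigma^{-1}(1,-\ell),\qquad\ell=\Sigma_{22}^{-1}\Sigma_{21},\qquad\sigma=\Sigma_{11}-\Sigma_{12}\ell.$$
The same theorem says that $\sigma$ is independent of $(\Sigma_{22},\ell)$. It also says that, given $\Sigma_{22}$, the vector $\ell$ is $N(0,\Sigma_{22}^{-1})$. The joint density of $(\Sigma_{22},\ell)$ is thus proportional to
$$\det(\Sigma_{22})^{(\nu+1-d)/2}\exp\big(-\tfrac12\operatorname{tr}\,\Sigma_{22}(I+\ell\ell^*)\big).$$
Hence $\ell$ has density proportional to $(1+\|\ell\|^2)^{-(\nu+1)/2}$. This is the law of $-g/\chi$ with $\nu-d+2$ degrees of freedom, which proves statement 2.

Given $\ell$, the matrix $\Sigma_{22}$ is Wishart with $\nu+1$ degrees of freedom and covariance $(I+\ell\ell^*)^{-1}$. With $J=[\ell,\ I]$, we have
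$$\Sigma_{j+1}=\Sigma-\sigma vv^*=J^*\Sigma_{22}J.$$
Its covariance is $J^*(JJ^*)^{-1}J$, the orthogonal projector onto $y^\perp$. This completes the induction. ∎

### 5.2. Solving several systems

Let $B=[b_1,\dots,b_m]$ have fixed orthonormal columns, with $m\le a$. In the next two lemmas, the outputs $\hat x_t$ are required to lie in the span of the queries. This can be arranged with $m$ additional queries. We use
$$\mathbb E(\chi^2_\nu)^p\le(\nu+2p)^p,\qquad\mathbb E(\chi_\nu^2)^{-p}=\prod_{i=1}^p(\nu-2i)^{-1}\quad(\nu>2p).$$

**Lemma 5.2.** *In the direct case, after $k\le n/240$ queries,*
$$\Pr\big(\|\hat x_t-W^{-1}b_t\|_W^2\le40\varepsilon^2/a\ \text{ for all }t\le m\big)\le\exp(a^2/20-amL).$$

*Proof.* Consider the Galerkin residuals
$$R_j=B-WY_j(Y_j^*WY_j)^{-1}Y_j^*B,$$
and put $\Gamma_j=\det R_j^*R_j$, so that $\Gamma_0=1$. By Lemma 5.1,
$$R_{j+1}=R_j-(v+g/\chi)v^*R_j.$$
Choose an orthonormal basis $q_1,\dots,q_m$ of the range of $R_j$ with $q_2,\dots,q_m\perp v$. Write $q_1=c_1v+c_2e$, where $e\perp v$ is a unit vector and $c_1^2+c_2^2=1$. The update fixes $q_2,\dots,q_m$ and sends $q_1$ to $c_2e-c_1g/\chi$. Therefore
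$$\Gamma_{j+1}/\Gamma_j=\|c_2e-c_1g'/\chi\|^2,$$
where $g'$ is standard Gaussian in a space of dimension $D=n-j-m$ containing $c_2e$.

Condition on $\chi$ and put $\sigma=c_1/\chi$. For $z\ge0$,
$$\mathbb Ee^{-z\|c_2e-\sigma g'\|^2}=(1+2z\sigma^2)^{-D/2}e^{-zc_2^2/(1+2z\sigma^2)}\le\big(1+2z(\sigma^2+c_2^2/D)\big)^{-D/2}.$$
Integrate against $z^{a-1}dz$. This bounds the moment of order $-a$ by that of $(\sigma^2+c_2^2/D)\chi^2_D$. By convexity,
$$(c_1^2/\chi^2+c_2^2/D)^{-a}\le c_1^2\chi^{2a}+c_2^2D^a.$$
Since $\chi^2$ has $D+a+m$ degrees of freedom, and $D-2a\ge n/2$, we obtain conditionally on the past
$$\mathbb E(\Gamma_{j+1}/\Gamma_j)^{-a}\le\Big(\frac{D+3a+m}{D-2a}\Big)^a\le e^{12a^2/n}.$$
Thus $\mathbb E\Gamma_k^{-a}\le e^{a^2/20}$.

The Gram matrix of the Galerkin errors in the $W$-inner product is $\Theta=R_k^*\Sigma_k^{-1}R_k$. By Lemma 5.1 and [5, Theorems 3.2.11 and 3.2.15], given the answers, $\Gamma_k/\det\Theta$ is a product of independent variables $\chi^2_{a+1},\dots,\chi^2_{a+m}$. Hence
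$$\mathbb E(\det\Theta)^{-a}\le e^{a^2/20}(4a)^{am}.$$
On the event in the statement, Galerkin optimality and Hadamard's inequality give $\det\Theta\le(40\varepsilon^2/a)^m$. Apply Markov's inequality and use $160\varepsilon\le1$. ∎

**Lemma 5.3.** *In the inverse case, after $k\le2a$ queries,*
$$\Pr\big(\|\hat x_t-Wb_t\|_{W^{-1}}^2\le40\varepsilon^2n\ \text{ for all }t\le m\big)\le\exp(3a^2-\lfloor n/8\rfloor mL).$$

*Proof.* Let $p=\lfloor n/8\rfloor$. Let $R_j$ now be the orthogonal projection of $B$ onto $Y_j^\perp$, and put $\Gamma_j=\det R_j^*R_j$.

The ratio $\Gamma_{j+1}/\Gamma_j$ is the squared distance from the unit vector along $\chi v+g$ to the range of $R_j$. Choose a subspace of $Y_j^\perp$ of dimension $D=n-j-m-1$ orthogonal to $v$ and to that range. If $g'$ is the component of $g$ in it, then
$$\Gamma_{j+1}/\Gamma_j\ge\frac{\|g'\|^2}{\chi^2+\|g\|^2}.$$
The denominator is chi-squared with $n+a+j+1$ degrees of freedom and is independent of the quotient. So, conditionally on the past,
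$$\mathbb E(\Gamma_{j+1}/\Gamma_j)^{-p}\le\prod_{i=1}^p\Big(1+\frac{a+2j+m+2}{D-2i}\Big)\le(1+12a/n)^p\le e^{3a/2}.$$
Thus $\mathbb E\Gamma_k^{-p}\le e^{3a^2}$.

Since $W^{-1}\hat x_t$ lies in the range of $Y_k$,
$$\|\hat x_t-Wb_t\|^2_{W^{-1}}=\|W^{-1}\hat x_t-b_t\|_W^2\ge b_t^*\Sigma_kb_t.$$
Let $\Theta=R_k^*\Sigma_kR_k$. Given the answers, $\det\Theta/\Gamma_k$ is a product of $m$ independent chi-squared variables, each with at least $n$ degrees of freedom. Hence
$$\mathbb E(\det\Theta)^{-p}\le e^{3a^2}(2/n)^{pm}.$$
On the event in the statement, $\det\Theta\le(40\varepsilon^2n)^m$. Apply Markov's inequality and use $80\varepsilon\le1$. ∎

### 5.3. Embedding in the prescribed class

Fix an integer $h\ge2$ with $(1-1/h)^{-2}\le\Lambda$. For $7\le a\le cN$, put
$$n=\Big\lfloor\frac{a(N/a)^{\alpha/2}}{31h}\Big\rfloor,\qquad \hat A=\frac W{16n}\oplus\operatorname{diag}\big((j/N)^\alpha\big)_{j\le N-n}. \tag{5.1}$$
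For small $c$ we have $480a\le n\le N/h$.

**Lemma 5.4.** *With probability at least $0.95$, $\hat A\in\mathcal E$.*

*Proof.* An $i\times i'$ Gaussian matrix with $2\le i\le i'$ has smallest singular value at least $(i'-i+1)/(2e\sqrt{i'})$, except with probability $2^{-(i'-i+1)}$ [11, Proposition A.3]. Apply this to the first $n-j+1$ rows of $X$, for each $j<n$, and use interlacing. Also, $\|X\|\le4\sqrt n$ except with probability $e^{-n}$.

So, with probability at least $1-2^{-a}-e^{-n}$, the eigenvalues $\omega_j$ of $W/(16n)$ satisfy
$$1\ge\omega_j\ge\Big(\frac{a+j-1}{31n}\Big)^2\ge h^2\Big(\frac{a+j-1}a\Big)^2\Big(\frac aN\Big)^\alpha\ge\Big(\frac{hj}N\Big)^\alpha.$$
The last inequality uses $\alpha\le2$.

Consequently $\hat A$ has at most $(1+1/h)Nx^{1/\alpha}$ eigenvalues in $[0,x]$. This gives $\lambda_j(\hat A)\ge\Lambda^{-1}(j/N)^\alpha$. For $j\le N-n$, the diagonal block gives $\lambda_j(\hat A)\le(j/N)^\alpha$. For $j>N-n$, we have $\lambda_j(\hat A)\le1\le\Lambda(j/N)^\alpha$. ∎

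Take $A=\hat A$ for the class $\mathcal E$, and $A=\hat A^{-1}$ for the class $\mathcal K$. A product with $A$ is simulated by one direct or inverse query. The right-hand sides will be coordinate vectors $e_t$ in the first block.

Call $e_t$ *typical* if $e_t^*W^{-1}e_t\le40/a$ in the direct case, or if $e_t^*We_t\le40n$ in the inverse case. The means of these two quantities are $1/(a-1)$ and $n+a$. So each $e_t$ is typical with probability at least $0.95$. For a typical $e_t$, (1.1) implies the error bound appearing in Lemma 5.2 or 5.3.

**Proposition 5.5.** *There is $c_2\in(0,1)$ with the following property. Let $M\ge1$ be an integer, suppose $\varrho=\rho(ML)\le cN$, and put $m=\lceil M/4\rceil$. One can choose $a$ in (5.1), and a number*
$$k_0\ge c_2ML(N/\varrho)^{\alpha/2},$$
*such that the following holds. For any deterministic algorithm making at most $k_0$ products, and any $m$ of the vectors $e_1,\dots,e_M$, the probability that all of them are typical and solved to accuracy (1.1) is at most $2^{-M-7-c_2\varrho^2}$.*

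*Proof.* For $\mathcal E$, take $a=\lceil ML\rceil\ge7$ and $k_0=n/480$. Then $m\le a$, $k_0+m\le n/240$ and $amL\ge3a^2/14$. Lemma 5.2 bounds the probability by $e^{-0.16a^2}$. This suffices, because $(M+7)\ln2\le0.12a^2$.

For $\mathcal K$, we have $ML(N/\varrho)^{\alpha/2}=\varrho$. Take $a=k_0=\lfloor c_3\varrho\rfloor$, with $c_3<1$. By (5.1),
$$\lfloor n/8\rfloor mL\ge c_4a\varrho,$$
where $c_4$ does not depend on $c_3$. Choose $c_3\le c_4/6$. If $c$ is small enough, then $\varrho\ge N^{\alpha/(2+\alpha)}$ is large, and $M\le\varrho(\varrho/N)^{\alpha/2}\le a$. Lemma 5.3 bounds the probability by $e^{-c_4a\varrho/2}$, which suffices. ∎

### 5.4. Proof of the lower bound in Theorem 1.1

Let $M_0$ be the least positive integer with $c_2\rho(M_0L)^2\ge S$, and let $M=\min\{T,M_0\}$. The function $\rho$ is increasing and satisfies $\rho(2y)\le2\rho(y)$. Hence $\varrho=\rho(ML)$ is within a constant factor of $r$, and Proposition 5.5 applies.

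Present the right-hand sides $e_1,\dots,e_M$ cyclically. Divide the sequence into $\lfloor T/M\rfloor$ complete segments, and fix one of them.

Call a system *good* if $A\in\mathcal C$, its right-hand side is typical, and (1.1) holds. For an admissible scheme, each system is good with probability at least
$$\tfrac23\cdot0.95-0.05>\tfrac12.$$
So, with probability at least $1/3$, the segment contains at least $m$ good systems.

Now condition on all the random bits of the scheme, which are independent of $A$. For each fixed content of the memory at the start of the segment, the scheme acts on the segment as a deterministic algorithm. We stop that algorithm if it attempts more than $k_0$ products.

The number of possible contents is at most $2^{c_2\varrho^2}$. Indeed, either $M=M_0$ and $S\le c_2\varrho^2$, or $M=T$ and the only segment starts with blank memory. Take a union bound in Proposition 5.5 over these contents and over the at most $2^M$ subsets of systems. The probability that the segment has $m$ good systems and uses at most $k_0$ products is then at most $2^{-7}$.

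Therefore, with probability at least $1/4$, we have $A\in\mathcal C$ and the segment uses more than $k_0$ products. Summing over segments, some $A\in\mathcal C$ has expected cost at least
$$\tfrac14\lfloor T/M\rfloor k_0\ge c\,TL(N/r)^{\alpha/2}.\qquad∎$$

## 6. Practical considerations

### 6.1. Workspace and arithmetic

The lower bound allows unlimited workspace within a solve, but the algorithms do not need it. Algorithms 1 and 2 can process one column at a time, since the rounding meshes are fixed in advance. Algorithm 3 can form $G$ one column at a time. If the sketches are reread when needed, $O(N+r^2)$ real numbers suffice throughout.

The sketches are dense, so applying them costs at least order $Nr$ operations. The proved savings concern memory and products with $A$. We make no claim about CPU time, and we have not analyzed floating-point errors.

### 6.2. Removing the public random string

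Integrating the tail bound of Lemma 2.1 shows that $\Delta=F^*(\Omega\Omega^*-I)F$ satisfies
$$\mathbb E\operatorname{tr}\Delta^{2h}\le N(\delta/e)^{2h}\qquad\text{when }s\ge C(D+h)/\delta^2.$$
The trace is a polynomial of degree $4h$ in the entries of $\Omega$. The bound therefore also holds when the entries are only $4h$-wise independent. With $h=\lceil\ln N\rceil$, we get $\|\Delta\|\le\delta$ except with probability $1/N$.

Such a sketch has a seed of $O(\log^2N)$ bits [1], and we use $O(\log^2N)$ public sketches. Replacing $r$ by $r+\ln N$ in their sizes adds $O(r^2+\log^2N)$ stored bits. It does not change the order of the product counts, because $r\ge N^{\alpha/(2+\alpha)}$ for the class $\mathcal K$. Hence the upper bound of Theorem 1.1 holds with $S+O(\log^4N)$ bits and no public string.

### 6.3. Preconditioned versions

Suppose that a factored preconditioner $R^*R$ is available, for example an incomplete Cholesky factorization. Theorems 3.2 and 4.1 then apply to $R^{-*}AR^{-1}$ whenever this matrix, or its inverse, satisfies (2.1) after scaling. They need only that one-sided counting bound, not an exact power law.

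## 7. Conclusion

For power-law spectra with exponent at most 2, and in the range of Theorem 1.1, the number of products needed for consecutive systems is now known up to a constant as a function of memory, accuracy and sequence length. At either end of the spectrum, the effect of deflating $r$ eigenvalues can be obtained with order $r^2$ bits. When $r$ is well above what CG achieves unaided, no algorithm obtains it with fewer.

Our lower bound is not known to be sharp for exponents above 2, nor for spectra that are ill-conditioned at both ends. These cases remain open.
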